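# No bounded annealing path takes the coherent Ising machine to the Sherrington–Kirkpatrick ground-state energy in size-independent time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog Ising machines are steered by schedules of gain and temperature, and a central question is which energies a well-planned schedule can reach. We prove that the coherent Ising machine (CIM), run on the Sherrington–Kirkpatrick (SK) model from a Gaussian initial state, has an extensive energy floor. If the gain and the initial variance are at most $A$ and the temperature is at most $A^2$, the decoded energy per spin stays at least $e^{-CA^4}$ above the ground state. Here $A\ge1$ and $C$ is an absolute constant. The bound holds for every schedule and run time chosen independently of the instance and its size, including arbitrarily slow and noiseless ones. It persists if the gain later exceeds $A$, provided the spins then remain hard and essentially stop flipping. We also prove a design constraint for discrete-time machines with odd, monotone, Lipschitz updates and no ties at readout: to be near-optimal, the output must be close to a nonnegative combination of the signals the machine has transmitted. The proofs combine a monotonicity property of dynamical mean-field theory with a tail bound on the local fields of all near-ground states.

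## I. INTRODUCTION

Ising machines are dynamical systems built to minimize

$$E(\sigma)=-\frac1{2N}\sum_{i\ne j}\sigma_iJ_{ij}\sigma_j,\qquad \sigma\in\{-1,+1\}^N. \tag{1}$$

A standard benchmark is the SK model, in which $J$ is symmetric with zero diagonal and independent entries $J_{ij}\sim\mathcal N(0,1/N)$ for $i<j$. The minimum $E_0$ of Eq. (1) converges in probability to $E_\infty\approx-0.763$ [1]. The only numerical fact we need is the spectral bound $E_\infty\le-2/\pi$.

The CIM [2] replaces the spins by amplitudes obeying

$$dx_i=\big[-x_i^3+a(t)x_i+(Jx)_i\big]dt+\sqrt{2T(t)}\,dB_i, \tag{2}$$

where the $B_i$ are independent Brownian motions. At time $\tau$ it returns $\sigma=\operatorname{sgn}x(\tau)$, with decoded energy $E_{\rm dec}=E(\sigma)$.

Zhou, Wong, Wang, Hui, Ebler and Sun [3] studied the choice of the path $(a(t),T(t))$ using dynamical mean-field theory (DMFT). They asked which targets are accessible in a time independent of $N$. They argued that a target can be *hidden* behind an *effective gap*, where sign changes practically cease. Related work treats the equilibrium phases [4], the landscape under gain annealing [5,6], and the errors caused by unequal amplitudes [7]. In particular, the replica calculation of Ref. [4] predicts that the CIM equilibrium at finite gain decodes to a suboptimal energy.

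These analyses do not bound what an arbitrary path can achieve. A path need not stay near equilibrium, and $E_{\rm dec}$ is not the function that Eq. (2) descends. General hardness theory gives no bound either. The SK model has no overlap gap [8], and message passing comes within any $\epsilon>0$ of $E_\infty$ with a number of matrix–vector products independent of $N$ [9–11]. The known threshold for Lipschitz algorithms [12] therefore equals the ground-state energy. Stable algorithms cannot find strictly stable local optima [13], but that result does not constrain their energy.

In this paper we prove an energy barrier that is uniform over paths and run times. To our knowledge it is the first such barrier for the CIM on the SK model.

Throughout, $a$ and $T\ge0$ are bounded measurable functions on $[0,\tau]$. The initial amplitudes are independent $\mathcal N(0,q_0)$ variables, and we assume $q_0+\int_0^\tau T>0$. The data $(\tau,a,T,q_0)$ depend on neither $N$ nor $J$. We write $\langle u,v\rangle_N=N^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_N$.

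**Theorem 1 (hidden ground state).** *There is an absolute constant $C$ with the following property. If $A\ge1$, $q_0\le A$, and $a(t)\le A$, $T(t)\le A^2$ on $[0,\tau]$, then*

$$\lim_{N\to\infty}\mathbb P\big(E_{\rm dec}\ge E_\infty+e^{-CA^4}\big)=1 .$$

This covers gain annealing, temperature annealing and any cyclic combination of the two, at any speed. The next result shows that raising the gain after the effective gap has opened does not remove the floor.

**Theorem 2 (effective gap).** *Let $A\ge1$ and $q_0\le A$. Suppose $a\le A$ and $T\le A^2$ on $[0,t_*]$, and $a\ge1$ on $[t_*,\tau]$. Let $\mathsf{Frozen}$ be the event that $\|x(t)/\sqrt{a(t)}-\sigma\|_N\le10^{-3}$ for all $t\in[t_*,\tau]$. With the same $C$,*

$$\lim_{N\to\infty}\mathbb P\big(\mathsf{Frozen}\ \text{ and }\ E_{\rm dec}<E_\infty+e^{-CA^4}\big)=0 .$$

The tolerance $10^{-3}$ does not shrink with $A$, so the permitted fraction of late sign changes is far larger than the floor.

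The mechanism extends beyond the CIM. Call a machine *cooperative* if it has the form

$$x^0=0,\qquad m^k=\varphi_k(x^k),\qquad x_i^{k+1}=F_k\big(x_i^k,(Jm^k)_i,\zeta_i^k\big),\quad 0\le k<n. \tag{3}$$

Here the $\zeta^k_i$ are independent standard Gaussians. The functions $\varphi_k:\mathbb R\to\mathbb R$ and $F_k:\mathbb R^3\to\mathbb R$ are odd, Lipschitz and nondecreasing in each argument. These functions and $n$ are independent of $N$ and $J$.

We call $m^k$ the *transmitted signal*, and the output is $\sigma=\operatorname{sgn}x^n$. The machine has *no ties* if the limiting empirical distribution of $x^n$ has no atom at zero. For example, simCIM [14] with step $\Delta$ is cooperative when $1+a\Delta\ge0$.

**Theorem 3 (binary signals are necessary).** *For a cooperative machine with no ties, let*

$$\eta_N=\min_{\rho_0,\dots,\rho_{n-1}\ge0}\Big\|\sigma-\sum_{k<n}\rho_km^k\Big\|_N .$$

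*For every $\eta_0>0$,*

$$\lim_{N\to\infty}\mathbb P\big(\eta_N\ge\eta_0\ \text{ and }\ E_{\rm dec}<E_\infty+e^{-900/\eta_0^4}\big)=0 .$$

This gives a floor for sigmoid machines of the Hopfield–Tank and noisy mean-field annealing type [15].

**Corollary 4.** *Let $A\ge1$, $x^0=0$, and*

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_k\tanh\big(a_kx^k+\xi_kJx^k+s_k\zeta^k\big),$$

*with $0<\alpha_k\le1$, $0\le a_k,s_k\le A$, $1/A\le\xi_k\le A$ and $s_0>0$. For every fixed $n\ge1$, we have $E_{\rm dec}\ge E_\infty+\exp(-e^{107A})$ with probability tending to one.*

The constants are very small and are not numerical predictions. What matters is that they do not depend on the path or its duration.

Section II shows that the DMFT of a cooperative machine is monotone. Section III bounds the local fields of near-ground states and turns the bound into a test for suboptimality. Section IV proves Theorem 3 and Corollary 4, and Sections V and VI prove Theorems 1 and 2. The appendices contain three supporting proofs.

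## II. DYNAMICAL MEAN-FIELD THEORY

We first describe the single-site process associated with Eq. (3). For a random variable $G$, write $\|G\|=(\mathbb EG^2)^{1/2}$. The process consists of:

- independent standard Gaussians $\zeta=(\zeta_0,\dots,\zeta_{n-1})$;
- signals $M_0,\dots,M_n$;
- centered jointly Gaussian cavity fields $Z_0,\dots,Z_n$, independent of $\zeta$, with $\mathbb E[Z_jZ_k]=\mathbb E[M_jM_k]$.

Let $\mathcal M_k=\operatorname{span}(M_0,\dots,M_{k-1})$. The rule $Z[M_k]=Z_k$ extends to a linear isometry on $\mathcal M_{n+1}$.

For a square-integrable function $G$ of $(\zeta,Z_0,\dots,Z_{k-1})$, define its *reaction* $\mathcal RG\in\mathcal M_k$ by

$$\mathbb E[M_j\,\mathcal RG]=\mathbb E[Z_jG]\qquad(j<k).$$

Equivalently, $Z[\mathcal RG]$ is the orthogonal projection of $G$ onto the span of all the cavity fields. Hence $\mathcal R$ is linear, does not depend on the choice of $k$, and satisfies $\|\mathcal RG\|\le\|G\|$.

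The process is built recursively from $X_0=0$:

$$M_k=\varphi_k(X_k),\qquad H_k=Z_k+\mathcal RM_k,\qquad X_{k+1}=F_k(X_k,H_k,\zeta_k)\quad(k<n). \tag{4}$$

For the readout we put

$$M_n=S=\operatorname{sgn}X_n,\qquad Y=\mathcal RS,\qquad H=Z_n+Y .$$

Thus $H$ is the Ising local field of the output, and $Y$ is its Onsager term.

**Proposition 5.** *The joint empirical distribution of the vectors $x^k$ $(k\le n)$ and $m^k,Jm^k$ $(k<n)$ converges in probability, in quadratic Wasserstein distance, to the law of the corresponding $X_k,M_k,H_k$. If there are no ties, one may adjoin $(\sigma,J\sigma)$, with limit $(S,H)$.*

This is the DMFT of Ref. [16] in its rigorous form, known as state evolution [17,18]. Appendix A gives the short proof, allowing degenerate covariances.

Since $\mathbb E[SZ_n]=\mathbb E[S\,\mathcal RS]$, the decoded energy converges to

$$\bar E=-\tfrac12\mathbb E[SH]=-\mathbb E[SY]. \tag{5}$$

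This is the discrete form of the response–memory formula of Ref. [3].

### Monotonicity

Although the couplings are frustrated, the single-site process behaves like a ferromagnet. Let $\omega=(Z_0,\dots,Z_n,\zeta)$. Call a function of $\omega\in\mathbb R^{2n+1}$ *monotone* if it is odd and nondecreasing in each coordinate.

We use Pitt's theorem [19]: if a Gaussian vector has nonnegative covariances, then any two square-integrable nondecreasing functions of it have nonnegative covariance.

**Lemma 6.** *There are coefficients $r_{kj}\ge0$ such that $\mathcal RM_k=\sum_{j<k}r_{kj}M_j$. With this choice, Eq. (4) defines $X_k,M_k,H_k,Y,H$ as monotone functions of $\omega$. Any two square-integrable monotone functions $f,g$ satisfy $\mathbb E[fg]\ge0$.*

*Proof.* Suppose that $M_0,\dots,M_k$ are monotone and that $Z_0,\dots,Z_{k-1}$ have nonnegative covariances. Odd functions are centered, so Pitt's theorem gives $\mathbb E[M_jM_l]\ge0$ for $j,l\le k$. Hence $Z_0,\dots,Z_k$ also have nonnegative covariances.

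Suppose $\mathcal RM_k$ lies outside the closed cone generated by $M_0,\dots,M_{k-1}$. By separation, some $V\in\mathcal M_k$ satisfies $\mathbb E[VM_j]\ge0$ for all $j<k$ and $\mathbb E[V\,\mathcal RM_k]<0$. The Gaussian vector $(Z[V],Z_0,\dots,Z_{k-1},\zeta)$ then has nonnegative covariances. Pitt's theorem gives

$$\mathbb E[V\,\mathcal RM_k]=\mathbb E\big[Z[V]\,M_k\big]\ge0,$$

a contradiction.

So the $r_{kj}$ can be chosen nonnegative. Then $H_k$, $X_{k+1}$ and $M_{k+1}$ are monotone, and the induction continues. ∎

For spherical models, nonnegativity of the correlation and response is known from their closed equations [20]. Here we also need the pathwise ordering. We abbreviate $r_k=r_{nk}$, so that

$$Y=\sum_{k<n}r_kM_k,\qquad r_k\ge0 . \tag{6}$$

### Shifts

For $G\in\mathcal M_{n+1}$ and $p\in\mathbb R^n$, let $b(G,p)$ be the vector that adds $\mathbb E[GM_k]$ to each $Z_k$ and $p_k$ to each $\zeta_k$. Put $|b|^2=\|G\|^2+|p|^2$.

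The law of $\omega+b$ has density $\exp(Z[G]+p\cdot\zeta-|b|^2/2)$ with respect to the law of $\omega$. The Cauchy–Schwarz inequality and the Neyman–Pearson lemma therefore give

$$\mathbb E|f(\omega+b)|\le e^{|b|^2/2}\|f\|, \tag{7}$$

$$\mathbb P(\omega+b\in\mathcal E)\ge\tfrac14\ \Longrightarrow\ \mathbb P(\omega\in\mathcal E)\ge\mathbb P\big(\mathcal N(0,1)\ge|b|+1\big). \tag{8}$$

If $G$ is a nonnegative combination of $M_0,\dots,M_n$ and $p\ge0$, the shift decreases no coordinate of $\omega$. It then decreases no monotone function.

## III. LOCAL FIELDS NEAR THE GROUND STATE

Low-energy configurations have few unstable spins. They also have few spins with very large local fields.

**Proposition 7.** *Fix $0<\epsilon\le1/4$ and $y\ge0$. With probability tending to one, every $\sigma$ with $E(\sigma)\le E_0+\epsilon$ satisfies*

$$\tfrac1N\#\{i:\sigma_i(J\sigma)_i<-1\}\le6\epsilon, \tag{9}$$

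$$\tfrac1N\#\{i:|(J\sigma)_i|>y+3\}\le4e^{-y^2/2}+288\,\epsilon^{1/4}. \tag{10}$$

The proof is in Appendix B. The essential point is the sharp coefficient $1/2$ in the exponent. It holds because conditioning the couplings on their ground state restricts a Gaussian measure to a convex cone.

If a machine without ties has $\bar E<E_\infty+\epsilon$, Proposition 5 transfers these bounds to $\mathbb P(SH<-1)$ and $\mathbb P(|H|>y+3)$. This gives the test used in all of our proofs.

**Lemma 8.** *Consider a cooperative machine with no ties. Suppose that, for some $u\ge1$, a shift with $|b|\le u$ satisfies*

$$\mathbb P\big(H(\omega+b)\ge u+8\big)\ge\tfrac14 .$$

*Then $\bar E\ge E_\infty+e^{-2(u+4)^2}$.*

*Proof.* By Eq. (8),

$$\mathbb P(H\ge u+8)\ge(2\pi)^{-1/2}e^{-(u+2)^2/2}.$$

Suppose the conclusion fails. Eq. (10), with $y=u+4$ and $\epsilon=e^{-2(u+4)^2}$, bounds the same probability by

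$$292\,e^{-(u+4)^2/2}\le292\,e^{-8}\,e^{-(u+2)^2/2}.$$

Since $292e^{-8}<0.1<(2\pi)^{-1/2}$, this is a contradiction. ∎

## IV. SOFT AND BINARY SIGNALS

*Proof of Theorem 3.* Let $U$ be the projection of $S$ onto the cone generated by $M_0,\dots,M_{n-1}$, and let $\eta=\|S-U\|$. Then

$$\mathbb E[(U-S)M_k]\ge0\quad(k<n),\qquad \mathbb E[SU]=\|U\|^2=1-\eta^2 .$$

We claim that, whenever $\eta>0$,

$$\bar E\ge E_\infty+e^{-800/\eta^4}. \tag{11}$$

Put $v=20/\eta^2$ and $\epsilon=e^{-2v^2}$, and suppose that $\bar E<E_\infty+\epsilon$. We apply two shifts in succession.

The first is $b_1=b(v(U-S),0)$. It decreases none of $Z_0,\dots,Z_{n-1}$, and $S$ does not depend on $Z_n$. Hence $S(\omega+b_1)=1$ whenever $S(\omega)=1$, an event of probability $1/2$.

By Eqs. (7) and (9), the probability that $SH<-1$ at $\omega+b_1$ is at most

$$e^{v^2\eta^2/2}\sqrt{6\epsilon}\le\sqrt6\,e^{-v^2/2}<\tfrac14 .$$

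So $H(\omega+b_1)\ge-1$ with probability at least $1/4$.

The second shift is $b(vS,0)$. It raises $Z_n$ by $v$ and does not decrease $Y$. The total shift is $b=b(vU,0)$, and so

$$\mathbb P\big(H(\omega+b)\ge v-1\big)\ge\tfrac14,\qquad |b|=v\sqrt{1-\eta^2}\le v-10 .$$

Lemma 8 with $u=v-10$ gives $\bar E\ge E_\infty+e^{-2(v-6)^2}$. This contradicts our supposition and proves Eq. (11).

Finally, using the coefficients of $U$ at finite $N$ shows that $\eta_N\le\eta+o(1)$ in probability. If $\eta<\eta_0$, then $\mathbb P(\eta_N\ge\eta_0)\to0$. If $\eta\ge\eta_0$, then Eq. (11) applies. ∎

*Proof of Corollary 4.* The machine is cooperative with $M_k=X_k$ for $k<n$.

We first check that there are no ties. The variable $X_1$ has no atoms. If $\|X_k\|>0$, then $X_{k+1}$ is strictly increasing along the shift $b(X_k,0)$, so it has no atoms either.

It remains to bound $\eta$ from below, and we may assume $\eta\le1/2$. Let $I_j=a_jX_j+\xi_jH_j+s_j\zeta_j$. Each $X_k$ is a nonnegative combination of the variables $\tanh I_j$, so $U=\sum_j\rho_j\tanh I_j$ with $\rho_j\ge0$. Define

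$$P=\sum_j\rho_j\xi_jX_j,\qquad p=(\rho_js_j)_j .$$

The function $I_j-\tanh I_j$ is monotone. Also $a_j\le A^2\xi_j$, and $\sum_j\rho_j\xi_jH_j=Z[P]+\mathcal RP$ has norm at most $2\|P\|$. Lemma 6 therefore gives

$$\tfrac34\le\mathbb E[SU]\le\sum_j\rho_j\mathbb E[SI_j]\le3A^2\big(\|P\|+|p|\big).$$

Take $b=b(P/\|P\|,\,p/|p|)$, with the convention $0/0=0$. This shift raises $I_j$ by at least

$$d_j=\xi_j\,\mathbb E[X_jP]/\|P\|+s_jp_j/|p|\in[0,2A],$$

and $\sum_j\rho_jd_j=\|P\|+|p|\ge1/(4A^2)$.

Since $\|I_j\|\le4A$, the event $\{S=1,\ |I_j|\le8A\}$ has probability at least $1/4$. On this event $\tanh I_j$ increases by at least $e^{-20A}d_j$. Hence

$$\mathbb E\big[(U(\omega+b)-U(\omega))\mathbf 1_{S(\omega)=1}\big]\ge e^{-20A}/(16A^2).$$

On the event $S(\omega)=1$ we also have $S(\omega+b)=1$. By Eq. (7) and $|b|^2\le2$, the left side is at most $(e+1)\eta$. It follows that $\eta\ge e^{-25A}$, and Eq. (11) completes the proof. ∎

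## V. THE HIDDEN GROUND STATE OF THE CIM

We approximate Eq. (2) by a scheme that is implicit in the cubic term. With $\Delta=\tau/n$ and $x^0=0$, let

$$x^{k+1}+\Delta(x^{k+1})^3=\alpha_kx^k+\Delta Jx^k+s_k\zeta^k, \tag{12}$$

$$\alpha_k=1+\int_{k\Delta}^{(k+1)\Delta}a\,dt,\qquad s_k\zeta^k=\int_{k\Delta}^{(k+1)\Delta}\sqrt{2T}\,dB+\mathbf 1_{k=0}\,x(0).$$

For small $\Delta$, every $\alpha_k$ is at least $1/2$. The scheme is then a cooperative machine with $M_k=X_k$ for $k<n$. Appendix C proves the following.

**Lemma 9.** *For large $n$ the scheme has no ties. For every $\delta>0$,*

$$\lim_{n\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\max_{1\le k\le n}\|x(k\Delta)-x^k\|_N+\|\operatorname{sgn}x(\tau)-\operatorname{sgn}x^n\|_N>\delta\Big)=0 .$$

By Eq. (6), the Onsager term is a nonnegative combination of past amplitudes. At bounded gain these amplitudes keep growing as the field grows. We show that this makes the tail of $H$ too heavy for Proposition 7.

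**Proposition 10.** *There is an absolute constant $C_1$ with the following property. Suppose $A\ge1$, $q_0\le A$, and $a\le A$, $T\le A^2$ on $[0,n_1\Delta]$, where $n_1\le n$. Set $r_n=0$ and $Y_1=\sum_{k\le n_1}r_kX_k$. If $\Delta$ is sufficiently small and $\|Y_1\|\ge1/250$, then*

$$\bar E\ge E_\infty+e^{-C_1A^4}.$$

*Proof.* Put $\theta=18000$ and $\lambda=800\,\theta^2A$, and take $\Delta\le1/\lambda$. All indices below are at most $n_1$. For the steps $k<n_1$ we have $\alpha_k\le1+A\Delta$, $s_0^2\le2A$, and $s_k^2\le2A^2\Delta$ when $k\ge1$.

*Step 1: second moments.* Let $Q_k=\mathbb EX_k^2$. We have $\|H_k\|\le2\|X_k\|$, and $\zeta_k$ is independent of $(X_k,H_k)$. Squaring the single-site form of Eq. (12) gives

$$Q_{k+1}+2\Delta Q_{k+1}^2\le(1+3A\Delta)^2Q_k+s_k^2\le(1+7A\Delta)Q_k+s_k^2 .$$

Since $Q_1\le2A$, induction yields

$$Q_k\le4A . \tag{13}$$

*Step 2: a direction of large response.* Define

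$$\rho_j=\sum_{k>j}r_k(1+\lambda\Delta)^{-(k-j)}\prod_{j<l<k}\alpha_l\ \ge0 .$$

Any sequence with $\kappa_0=0$ and $(1+\lambda\Delta)\kappa_{k+1}=\alpha_k\kappa_k+f_k$ satisfies $\sum_kr_k\kappa_k=\sum_j\rho_jf_j$. The sequence $X_k$ is of this form, with

$$f_j=\lambda\Delta\alpha_jX_j+(1+\lambda\Delta)\big(\Delta H_j+s_j\zeta_j-\Delta X_{j+1}^3\big).$$

Multiply the identity $Y_1=\sum_j\rho_jf_j$ by $Y_1$ and take expectations. By Lemma 6, $Y_1$ has nonnegative correlation with each of $X_j$, $H_j$, $\zeta_j$ and $X_{j+1}^3$. We may therefore drop the cubic term and bound both $\alpha_j$ and $1+\lambda\Delta$ by $2$. With

$$P=\Delta\sum_j\rho_jX_j,\qquad p=(\rho_js_j)_j,$$

the Cauchy–Schwarz inequality gives

$$\|Y_1\|\le2\big[(\lambda+2)\|P\|+|p|\big]\le4\big(\lambda\|P\|+|p|\big).$$

Choose $b_1=b(\theta\lambda P/\|P\|,\ \theta p/|p|)$, again with $0/0=0$. Through $Z_j$ and $\zeta_j$, this shift adds

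$$d_j=\Delta\theta\lambda\,\mathbb E[PX_j]/\|P\|+\theta s_jp_j/|p|\ge0$$

to the right side of step $j$. These increments satisfy

$$\sum_j\rho_jd_j=\theta\big(\lambda\|P\|+|p|\big)\ge\frac{\theta}{1000}=18 . \tag{14}$$

*Step 3: the nonlinear response.* Let $D_k=X_k(\omega+b_1)-X_k(\omega)\ge0$. Below, $X_k$ means $X_k(\omega)$. The change in the reaction term is nonnegative, and $3X^2+3XD+D^2\le4X^2+4D^2$. Hence

$$D_{k+1}\big(1+4\Delta X_{k+1}^2+4\Delta D_{k+1}^2\big)\ge\alpha_kD_k+d_k . \tag{15}$$

We compare $D_k$ with the solution of the linear recursion

$$\big(1+4\Delta X_{k+1}^2+\lambda\Delta/2\big)L_{k+1}=\alpha_kL_k+d_k,\qquad L_0=0 .$$

Put $\gamma=1-\lambda\Delta/4$. Then $\alpha_k/(1+\lambda\Delta/2)\le\gamma$. Eq. (13) and the Cauchy–Schwarz inequality give

$$L_k\le\sum_{j<k}\gamma^{k-1-j}d_j\le8\theta\sqrt A+\theta\sqrt{2A+8A^2/\lambda}\le10\,\theta\sqrt A .$$

Thus $4L_k^2\le\lambda/2$. The left side of Eq. (15) is increasing in $D_{k+1}$, so induction gives $D_k\ge L_k$. Consequently

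$$Y(\omega+b_1)-Y(\omega)\ge\sum_kr_kL_k=\sum_{j<k}c_{jk}\prod_{l=j+1}^k\frac{1+\lambda\Delta}{1+\lambda\Delta/2+4\Delta X_l^2},$$

where

$$c_{jk}=r_kd_j(1+\lambda\Delta)^{-(k-j)}\prod_{j<l<k}\alpha_l .$$

These weights are deterministic and nonnegative. By Eq. (14), their sum is at least $18$.

Call a pair $(j,k)$ bad if the average of $X_l^2$ over $j<l\le k$ exceeds $\lambda/8$. For any other pair, the arithmetic–geometric mean inequality shows that the product above is at least $1$.

By Eq. (13), each pair is bad with probability at most $32A/\lambda\le1/8$. By Markov's inequality, bad pairs carry more than half of the total weight with probability at most $1/4$. Therefore

$$\mathbb P\big(Y(\omega+b_1)-Y(\omega)\ge9\big)\ge\tfrac34 . \tag{16}$$

*Step 4: the tail test.* The shift $b_1$ raises $Z_n$ by $\beta=\theta\lambda\,\mathbb E[SP]/\|P\|\in[0,\theta\lambda]$. Put $v=\theta^2\lambda^2$ and $b=b_1+b(vS,0)$. Since $|b_1|^2\le2v$,

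$$|b|^2=v^2+2v\beta+|b_1|^2\le u^2,\qquad u=v+\beta+1 .$$

Because $H$ is odd, $H(\omega)\ge0$ with probability at least $1/2$. Together with Eq. (16) and monotonicity, this shows that

$$H(\omega+b)\ge v+\beta+9=u+8$$

with probability at least $1/4$. Since $u+4\le3v$, Lemma 8 gives

$$\bar E-E_\infty\ge e^{-18\theta^4\lambda^4}=e^{-C_1A^4},\qquad C_1=18\cdot800^4\,\theta^{12}.\qquad∎$$

*Proof of Theorem 1.* Take $n$ large and $n_1=n$. If $\bar E>-1/2$, then $\bar E-E_\infty>0.1$. Otherwise Eq. (5) gives $\|Y\|\ge1/2$, and Proposition 10 applies. In either case,

$$\bar E\ge E_\infty+e^{-C_1A^4}\qquad\text{for all large }n.$$

With probability tending to one, $\|J\|_{\rm op}\le3$. On that event, $|E(\sigma)-E(\sigma')|\le3\|\sigma-\sigma'\|_N$ for all spin configurations. Lemma 9 now gives the theorem with $C=C_1+1$. ∎

## VI. GAP OPENING

If the machine is frozen at late times, those times contribute approximately a multiple of $S$ to the Onsager term. Causality prevents the whole Onsager term from having this form.

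**Lemma 11.** *For a cooperative machine with no ties, $\|Y-\chi S\|>1/144$ for every $\chi\ge1/2$.*

*Proof.* Let $\delta=1/144$, and suppose that $\|Y-\chi S\|\le\delta$. Write $\ell_k$ for the distance from $S$ to $\mathcal M_k$. Then $\ell_0=1$. Since $Y\in\mathcal M_n$, we also have $\ell_n\le2\delta$.

For $k<n$, let

$$S_k=\mathbb E[S\mid\zeta,Z_0,\dots,Z_{k-1}],\qquad G=S-S_k .$$

The signals $M_0,\dots,M_k$ are functions of the conditioning variables, so $\|G\|\le\ell_{k+1}$. Because $S=\pm1$,

$$\mathbb E|G|=1-\mathbb ES_k^2=\|G\|^2 .$$

Now $\|\mathcal RG\|=\mathbb E[gG]$ for some standard Gaussian $g$, unless $\mathcal RG=0$. Hölder's inequality gives

$$\|\mathcal RG\|\le3^{1/4}\|G\|_{L^{4/3}}\le3^{1/4}\big(\mathbb E|G|\big)^{1/2}\|G\|^{1/2}\le3^{1/4}\ell_{k+1}^{3/2}.$$

Since $Y=\mathcal RS_k+\mathcal RG$ and $\mathcal RS_k\in\mathcal M_k$, it follows that

$$\ell_k\le2\delta+3\ell_{k+1}^{3/2}.$$

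We have $3(4\delta)^{3/2}=2\delta$. Backward induction therefore gives $\ell_0\le4\delta<1$, a contradiction. ∎

*Proof of Theorem 2.* Suppose the probability in the theorem does not tend to zero. Take $n$ large and put $n_1=\lfloor t_*/\Delta\rfloor$.

By Lemma 9, the scheme (12) satisfies both conditions of the theorem with doubled tolerances, with probability bounded away from zero along a subsequence. The quantities involved have deterministic limits by Proposition 5. Hence

$$\bar E\le E_\infty+2e^{-CA^4}<E_\infty+e^{-C_1A^4},$$

$$\big\|X_k/\sqrt{a(k\Delta)}-S\big\|\le0.002\qquad(n_1<k<n).$$

The first inequality and Proposition 10 force $\|Y_1\|<0.004$.

Let $\chi=\sum_{n_1<k<n}r_k\sqrt{a(k\Delta)}$. Because the $r_k$ are nonnegative,

$$\|Y-Y_1-\chi S\|\le0.002\,\chi .$$

Since $\mathbb E[SY_1]\ge0$ and $\mathbb E[SY]\le1$, we get $0.998\,\chi\le1$. It follows that $\|Y-\chi S\|<1/144$. Moreover,

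$$\chi\ge-\bar E-\tfrac1{144}\ge\tfrac12 .$$

This contradicts Lemma 11. ∎

## VII. CONCLUSION

In the terminology of Ref. [3], the SK ground state is hidden from every path of the CIM with bounded gain and temperature, for run times independent of $N$. To come within $\epsilon$ of it, the parameter $A$ in Theorem 1 must be at least of order $(\log 1/\epsilon)^{1/4}$. By Theorem 2, the machine must also remain active beyond such a bound. Theorem 3 gives a rigorous dynamical counterpart to the role assigned to the binary phase in Ref. [4].

Several questions remain open.

- We do not prove that every weak-noise gain ramp satisfies the freezing condition of Theorem 2. A floor that is uniform as the final gain tends to infinity is therefore obtained only under that condition.
- The results do not rank gain annealing against temperature annealing, and they do not cover run times that grow with $N$.
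- They leave open whether simCIM and digCIM reach $E_\infty$, since the signals of those machines can be binary.
- Machines with momentum or with error-correcting feedback fall outside Eq. (3).

## APPENDIX A: DMFT CALCULATION

We prove Proposition 5 by Bolthausen's conditioning method [17].

Add an independent Gaussian diagonal to $J$ to obtain a matrix from the Gaussian orthogonal ensemble (GOE). This changes $J$ by $o(1)$ in operator norm. Since the updates are Lipschitz and $\|J\|_{\rm op}\le3$ with probability tending to one, errors that are $o(1)$ in $\|\cdot\|_N$ remain so for $n$ steps. They also remain so after the final sign is taken, provided $X_n$ has no atom at zero. We write $m^n=\sigma$ and proceed by induction on $k$.

Suppose first that $M_k=\sum_jc_jM_j$ is a linear combination of earlier signals. By induction, $\|m^k-\sum_jc_jm^j\|_N\to0$. We replace $Jm^k$ by $\sum_jc_jJm^j$, which makes an $o(1)$ error and reveals nothing further about $J$. Call all other indices *retained*. The retained $M_j$ are linearly independent.

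For a retained $k$, decompose orthogonally against the earlier retained signals:

$$M_k=\sum_jc_jM_j+G,\qquad m^k=\sum_jc_j^Nm^j+g .$$

By induction, $c_j^N\to c_j$ and $\|g\|_N\to\|G\|$.

Let $\Pi$ be the projection onto the span of these $m^j$. Conditionally on the noise and the earlier retained products, $(I-\Pi)J(I-\Pi)$ has the law of the same compression of a fresh GOE matrix. Since $\Pi$ has bounded rank,

$$Jg=\Pi Jg+\|g\|_N\,w+o(1),$$

where $w$ is a standard Gaussian vector independent of the past.

The first term is determined by the inner products

$$\langle m^j,Jg\rangle_N=\langle Jm^j,g\rangle_N\ \longrightarrow\ \mathbb E[H_jG]=\mathbb E[Z_jG]=\mathbb E[M_j\,\mathcal RG].$$

Here we used that $\mathcal RM_j\in\mathcal M_j$ is orthogonal to $G$. So $\Pi Jg$ has single-site limit $\mathcal RG$.

By the conditional law of large numbers, the second term has as its limit an independent Gaussian of variance $\|G\|^2$. This is $Z[G]$. Therefore $Jm^k$ has limit

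$$\sum_jc_jH_j+Z[G]+\mathcal RG=Z_k+\mathcal RM_k,$$

jointly with all earlier variables. ∎

## APPENDIX B: THE TAIL OF THE LOCAL FIELDS

We prove Proposition 7. It suffices to work on the event $\|J\|_{\rm op}\le3$.

*Proof of Eq. (9).* Let $\mathcal B$ be the set counted in Eq. (9), and let $\beta=|\mathcal B|/N$. Multiply $\sigma_i$ by $2/3$ for each $i\in\mathcal B$. The function (1) is multilinear, so its value at the resulting point of $[-1,1]^N$ is at least $E_0$. That value is also at most $E(\sigma)-\beta/3+\beta/6$. Hence $\beta\le6\epsilon$.

*Proof of Eq. (10).* We treat the exact ground state first, and then all near-ground states.

*Step 1: the ground state.* Parametrize a coupling matrix $K$ by the standard Gaussian coordinates $g_{ij}=\sqrt NK_{ij}$, $i<j$. For a spin configuration $\sigma$, write $K^\sigma_{ij}=\sigma_iK_{ij}\sigma_j$.

Let $\mathcal G$ be the set of $K$ for which the all-ones vector $\mathbf 1$ is a ground state. It is an intersection of half-spaces, hence convex. The ground state is almost surely unique up to sign, so gauge symmetry gives $\mathbb P(\mathcal G)=2^{1-N}$. The conditional law $\nu=\mathbb P(\cdot\mid\mathcal G)$ is the law of $J^{\sigma^*}$, where $\sigma^*$ is a ground state of $J$.

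By Caffarelli's contraction theorem [21], a standard Gaussian conditioned on a convex set is a 1-Lipschitz image of a standard Gaussian. Hence every $L$-Lipschitz function $f$ of $g$ satisfies

$$\nu\big(f\ge\mathbb E_\nu f+r\big)\le e^{-r^2/(2L^2)}. \tag{B1}$$

The field $(K\mathbf 1)_i$ is 1-Lipschitz, and it is nonnegative on $\mathcal G$. By permutation symmetry and the Gaussian maximal inequality, its mean under $\nu$ is

$$-2\,\mathbb EE_0\le2\sqrt{\log2}<2 .$$

Define

$$\Psi(K)=\big\|\big(|K\mathbf 1|-y-2\big)_+\big\|_N,$$

with the operations taken coordinatewise. Integrating Eq. (B1) gives $\mathbb E_\nu\Psi^2\le2e^{-y^2/2}$. Also $\Psi$ is $\sqrt{2/N}$-Lipschitz, because $\|K\mathbf 1\|_N\le\|K\|_{\rm F}=\sqrt{2/N}\,|g|$. Applying Eq. (B1) again gives

$$\nu\big(\Psi\ge\sqrt2\,e^{-y^2/4}+r\big)\le e^{-Nr^2/4}. \tag{B2}$$

*Step 2: near-ground states.* Set

$$\psi=\sqrt2\,e^{-y^2/4}+12\,\epsilon^{1/8}.$$

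Let $\mathcal D$ be the set of $K$ such that $\|K\|_{\rm op}\le3$, the energy of $\mathbf 1$ is within $\epsilon$ of the minimum, and $\Psi(K)\ge\psi$. We will show that $2^N\mathbb P(\mathcal D)\to0$.

For $K\in\mathcal D$, put $s=\sqrt\epsilon$ and

$$K'=K+\frac sN\big(\mathbf 1\mathbf 1^{\mathsf T}-I\big).$$

Let $\sigma'$ be a ground state of $K'$ with $q=\langle\sigma',\mathbf 1\rangle_N\ge0$. Comparing its energy with that of $\mathbf 1$ gives $s(1-q^2)/2\le\epsilon$. So $\sigma'$ has at most $sN$ negative entries, and

$$\|K'\sigma'-K\mathbf 1\|_N\le6\sqrt s+s\le7\epsilon^{1/4}.$$

It follows that $(K')^{\sigma'}\in\mathcal G$ and

$$\Psi\big((K')^{\sigma'}\big)\ge\sqrt2\,e^{-y^2/4}+5\epsilon^{1/8}.$$

There are at most $e^{2\sqrt sN}$ possible $\sigma'$. The map $K\mapsto K'$ is a translation, and on $\mathcal D$ the ratio of the Gaussian densities at $K$ and $K'$ is at most

$$\exp\Big(\tfrac s2\,\mathbf 1^{\mathsf T}K\mathbf 1+\tfrac{s^2N}4\Big)\le e^{2sN}.$$

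Gauge symmetry and Eq. (B2) now give

$$2^N\mathbb P(\mathcal D)\le2\exp\Big[N\Big(2s+2\sqrt s-\tfrac{25}4\epsilon^{1/4}\Big)\Big]\le2e^{-2N\epsilon^{1/4}}\to0 .$$

By a union bound over $\sigma$, with probability tending to one every $\sigma$ with $E(\sigma)\le E_0+\epsilon$ has $\Psi(J^\sigma)<\psi$. The fraction counted in Eq. (10) is at most $\Psi(J^\sigma)^2$, and

$$\psi^2\le4e^{-y^2/2}+288\,\epsilon^{1/4}.\qquad∎$$

## APPENDIX C: THE CONTINUOUS-TIME LIMIT

We prove Lemma 9. Let $A'\ge1$ bound $|a|$, $\sqrt T$ and $q_0$ on the whole run. In this appendix, $c$ denotes a constant that may depend on $A'$ and $\tau$ but not on $N$ or $n$.

*Amplitudes.* Fix $J$ with $\|J\|_{\rm op}\le3$. Itô's formula for $N^{-1}\sum_ix_i^4$, together with Young's and Gronwall's inequalities, gives

$$\mathbb E\int_0^\tau\|x(t)^3\|_N^2\,dt\le c .$$

For the scheme, write Eq. (12) as

$$x^{k+1}+\Delta(x^{k+1})^3=z+\Delta f,\qquad z=x^k+s_k\zeta^k,$$

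where $\|f\|_N\le c\|x^k\|_N$. Convexity of the fourth power gives, in each coordinate,

$$z^4\ge(x^{k+1})^4+2\Delta(x^{k+1})^6-2\Delta f^2 .$$

Also

$$\mathbb Ez_i^4=\mathbb E(x_i^k)^4+6s_k^2\,\mathbb E(x_i^k)^2+3s_k^4 .$$

Summing over coordinates and steps, the discrete Gronwall inequality yields

$$\max_k\mathbb E\|x^k\|_N^2+\Delta\sum_k\mathbb E\|(x^k)^3\|_N^2\le c .$$

Define an interpolation $\hat x$ by $\hat x(0)=x(0)$ and, on $[k\Delta,(k+1)\Delta]$,

$$d\hat x=\big[-(x^{k+1})^3+(a(t)+J)x^k\big]dt+\sqrt{2T}\,dB .$$

Then $\hat x(k\Delta)=x^k$ for $k\ge1$. With $k=\lfloor t/\Delta\rfloor$, the moment bounds give

$$\mathbb E\int_0^\tau\big(\|\hat x-x^k\|_N^2+\|\hat x-x^{k+1}\|_N^2\big)dt\le c\Delta .$$

The noise cancels in $x-\hat x$. Since the cube is an increasing function,

$$\frac12\frac d{dt}\|x-\hat x\|_N^2\le\|\hat x-x^{k+1}\|_N\big(\|x^3\|_N+\|(x^{k+1})^3\|_N\big)+c\|x-\hat x\|_N^2+c\|\hat x-x^k\|_N^2 .$$

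The Gronwall and Cauchy–Schwarz inequalities now give

$$\mathbb E\max_{1\le k\le n}\|x(k\Delta)-x^k\|_N^2\le c\sqrt\Delta . \tag{C1}$$

*Signs.* We return to the single-site process. Let

$$\varsigma^2=\sum_ks_k^2=q_0+2\int_0^\tau T\,dt>0,\qquad p=(s_k/\varsigma)_k .$$

For $\delta,L>0$, define

$$\mathcal E=\Big\{|X_n|\le\delta,\ \ \Delta\sum_{k\le n}X_k^2\le L\Big\}.$$

Suppose that $\omega$ and $\omega'=\omega+b(0,vp)$ both lie in $\mathcal E$, with $v>0$. Write $X_k'=X_k(\omega')$ and $D_k=X_k'-X_k\ge0$. Subtracting the two recursions gives

$$D_{k+1}\exp\Big[\tfrac32\Delta\big(X_{k+1}^2+X_{k+1}'^{\,2}\big)\Big]\ge\alpha_kD_k+vs_k^2/\varsigma .$$

For small $\Delta$ we have $\alpha_k\ge e^{-2A'\Delta}$, so

$$2\delta\ge D_n\ge v\varsigma\,e^{-2A'\tau-3L}.$$

This bounds the diameter of $\mathcal E$ on every line in the direction $b(0,p)$. The coordinate along such a line is a standard Gaussian. Using Eq. (13) with $A'$ in place of $A$, and Markov's inequality, we obtain

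$$\mathbb P(|X_n|\le\delta)\le\frac{\delta\,e^{2A'\tau+3L}}{\varsigma}+\frac{4A'\tau}{L}. \tag{C2}$$

Letting $\delta\to0$ and then $L\to\infty$ shows that the left side tends to zero uniformly over large $n$. In particular, there are no ties.

Finally, the fraction of coordinates at which $x(\tau)$ and $x^n$ have different signs is at most

$$\tfrac1N\#\{i:|x_i^n|\le\delta\}+\delta^{-2}\|x(\tau)-x^n\|_N^2 .$$

Proposition 5 and Eqs. (C1) and (C2) complete the proof. ∎
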